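# Sharp transport deconvolution from unlinked repeated measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated measurements calibrate unknown Gaussian noise and reduce it by averaging. We determine how much of this benefit survives when an individual's records cannot be linked. In fixed dimension, $n$ individuals are drawn from a centered density with two-sided potential-curvature bounds and divided into $B$ groups of size $b$. Each is measured $J$ times, with independent Gaussian errors having a common, unknown, bounded covariance. Every round reports only the unordered measurements of each group. If $n$ is large and $b$ exceeds a fixed power of $\log(nJ)$, the minimax quadratic Wasserstein risk has order

$$\min\{\zeta,[1+B(J-1)]^{-1/2}\}+(J\log n)^{-3/2}+\frac{(\log b)^{9/2}}{[\log n\,\log(bJ)]^{3}},$$

where $\zeta$ is the prior uncertainty about the latent covariance. The last term is caused by the missing links and persists when the noise is known and isotropic. In particular, with a single group, polynomially many rounds cannot improve on the order attained by two linked rounds. The lower bound shows that the law of all the rounds is nearly a low-degree polynomial in one individual's position. The matching estimator multiplies Fourier frequencies through symmetric polynomials.

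**Keywords:** Gaussian deconvolution; repeated measurements; broken samples; Wasserstein distance; minimax lower bounds.

**2020 Mathematics Subject Classification:** 62G07, 62C20; 62G20, 62B15.

## 1 Introduction and linkage regimes

Two noisy readings of one individual can be subtracted to expose the noise, or averaged to reduce it. Either operation requires knowing that the readings belong together. Schubr [17] proved that $n$ retained pairs recover a latent density with two-sided curvature bounds at Wasserstein rate $(\log n)^{-3/2}$, although the Gaussian noise covariance is unknown. That paper also shows that the two marginal laws do not identify the density.

A third experiment lies between these. The same individuals are measured again, but their records are shuffled, as in an anonymized panel or in successive images of indistinguishable particles. We ask how far the pairing can be weakened, and how much of the loss further repetitions can repair.

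We keep the model classes of [17]. Fix $d\ge1$, $S>0$ and $0<c<1<C$. For $0\le\zeta\le\infty$, let $\mathcal F_\zeta$ consist of the centered probability densities $f=e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ and

$$cI\preceq D^2V\preceq CI,\qquad \|\mathrm{Cov}(f)-I\|_{\mathrm F}\le\zeta .$$

The value $\zeta=\infty$ means that there is no covariance prior. Put $\mathcal K_S=\{0\preceq\Sigma\preceq SI\}$, and write $\gamma_\Sigma$ for $N(0,\Sigma)$.

Let $n=Bb$. Take independent $X_{gi}\sim f$ and $Z_{gij}\sim\gamma_\Sigma$, and set

$$Y_{gij}=X_{gi}+Z_{gij},\qquad g\le B,\quad i\le b,\quad j\le J.$$

For each group $g$ and round $j$ we observe the *snapshot* $\{Y_{gij}:i\le b\}$ as an unordered multiset. Thus $b=1$ retains every link, and $b=n$ retains none. Define

$$\mathcal R_r=\inf_{\widehat f}\ \sup_{f\in\mathcal F_\zeta,\ \Sigma\in\mathcal K_S}\mathbb E\,W_2(\widehat f,f)^r,\qquad u=\min\{\zeta,[1+B(J-1)]^{-1/2}\}.$$

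The infimum is over measurable probability-valued estimators, which may depend on $\zeta$.

**Theorem 1.1 (Sharp linkage–repetition tradeoff).** *There are $A$ and $n_0$ such that, if $n\ge n_0$, $J\ge1$ and*

$$b\ge[\log(nJ)]^A, \tag{1}$$

*then for $r=1,2$ and every $0\le\zeta\le\infty$,*

$$\mathcal R_r\asymp\left[u+(J\log n)^{-3/2}+\frac{(\log b)^{9/2}}{[\log n\,\log(bJ)]^3}\right]^r. \tag{2}$$

*All constants depend only on $d,c,C,S$. If the noise covariance is known to be $sI$, with $s>0$ fixed, the last two terms remain a lower bound over $\mathcal F_0$, with constants also depending on $s$.*

The first term is the calibration cost of [17], with each additional snapshot acting as one pure-noise observation. The second is the cost of the noise that would remain after averaging linked records. The third is the main contribution here.

Its form has a short explanation. Resolving Fourier frequencies up to $T$ gives error $T^{-3}$. One snapshot resolves frequencies of order $\sqrt{\log b}$. Combining rounds within a group multiplies this range by $\log(bJ)/\log b$. Given enough rounds, combining groups multiplies it again by $\log n/\log b$. The lower bound says that no procedure gains more than these two factors.

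**Corollary 1.2 (No linkage).** *There is $a>0$ such that, for $b=n$ sufficiently large, $1\le J\le\exp(n^a)$ and $r=1,2$,*

$$\mathcal R_r\asymp\left[\min\{\zeta,J^{-1/2}\}+\frac{(\log n)^{3/2}}{[\log(nJ)]^3}\right]^r .$$

Without a covariance prior, this gives three regimes.

| Unlinked rounds | Minimax $W_2$ order |
|---|---|
| $1\le J\le(\log n)^3$ | $J^{-1/2}$ |
| $(\log n)^3\le J\le n$ | $(\log n)^{-3/2}$ |
| $n\le J\le\exp(n^a)$ | $(\log n)^{3/2}/(\log J)^3$ |

Hence order $(\log n)^3$ unlinked rounds are necessary and sufficient to replace the two linked rounds of [17]. After that, the order does not improve until $J$ is superpolynomial in $n$.

**Corollary 1.3 (The value of the links).** *Let $r=1,2$, and let $a>0$ be sufficiently small. For $b=1$, large $n$ and $2\le J\le n^a$, we have $\mathcal R_r\asymp(J\log n)^{-3r/2}$ for every $\zeta$. Along sequences with $n\to\infty$, the following hold.*

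1. *Suppose $\zeta=0$, $2\le J\le n^a$ and (1) holds. Groups of size $b$ attain the linked order if and only if $J=O(\log n/\log b)$.*
2. *Suppose $J_0\to\infty$, $J_0\le n^a$ and $J\le\exp(n^a)$. Then $J$ rounds without linkage have the same risk order as $J_0$ linked rounds if and only if $\log J\asymp\sqrt{J_0}\,\log n$.*

Apart from this linked benchmark, we do not determine the rate when (1) fails. Some restriction on $J$ is necessary, because even noiseless data have positive risk at fixed $n$.

Section 3 constructs the estimator. Section 4 contains the polynomial approximation behind the third term, and Section 5 completes the lower bounds.

### 1.1 Relation to earlier work

The starting point is the calibration and paired theory of [17], which takes the exponent $3/2$ and its oscillating alternatives from [18]. We use the splitting of a covariance difference into positive and negative parts from [17]. We also need a band-limited inverse estimate and compactly supported alternatives. These are variants of the tools in [18], and we prove them below. For the classical theory of linked repetitions, see Delaigle, Hall and Meister [8].

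Two shuffled files form the broken sample of DeGroot and Goel [7]. Bai and Hsing [3] and Jiao, Wu and Xu [11] show that, in the fixed Gaussian model, its likelihood ratio against independence has bounded second moment. Our lower bound for $u$ is a short consequence of that calculation.

Han and Niles-Weed [10] prove that changing one component of a single permutation mixture of size $b$ changes its law by $O(b^{-1/2})$ in total variation, for families of bounded chi-square diameter. We need accuracy $o(1/n)$ for possibly superpolynomially many snapshots that share their latent points. Rigollet and Weed [16] treat one unordered noisy sample in Wasserstein loss. Li, Cheng and Wong [13] estimate small displacements from a bounded number of unlabelled snapshots.

Given the latent points, one group is an orbit-recovery problem for the symmetric group. The role of invariant polynomials in such problems is established in [1, 6], and [9] treats coordinate permutations through power sums. Those high-noise results fix the number of points. Here the noise is fixed, the number of points grows, and the target is their population law.

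Several devices in the proofs are borrowed. Extracting input-independent draws from a shuffled sample is the privacy blanket of Balle, Bell, Gascón and Nissim [4]. Splitting off a smooth component and integrating by parts follows Bally and Caramellino [5]. Lower bounds by moment matching go back at least to [12]. Taking a $b$th root to undo aggregation appears in [14].

## 2 Analytic tools and compactly supported alternatives

Below, $k$ and $K$ are positive constants whose values may change. We write $\phi$ for the standard Gaussian density, $\Phi_f$ for the characteristic function of $f$, and $\|\mu\|_{\mathrm{TV}}$ for the total mass of $|\mu|$.

**Lemma 2.1 (Curvature under smoothing, [17, Lemma 2.3]).** *If $f\in\mathcal F_\infty$, then $\mathrm{Cov}(f)\preceq c^{-1}I$. For $G\succeq0$, the potential of $f*\gamma_G$ has Hessian between $c(1+c\|G\|)^{-1}I$ and $CI$, and*

$$W_2(f,f*\gamma_G)\le\tfrac12\sqrt{dC}\,\|G\|.$$

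**Lemma 2.2 (Band-limited inversion).** *Let $f,g$ be centered densities whose $C^2$ potentials satisfy fixed two-sided positive Hessian bounds. For $T\ge1$,*

$$W_2(f,g)\le K(T^{-3}+\delta^{1/4}),\qquad \delta=\int_{|\omega|\le T}|\Phi_f-\Phi_g|\,d\omega .$$

*Proof.* The gradient of $V=-\log f$ is Lipschitz and has mean zero under $f$. Hence $|\nabla V(x)|\le K(1+|x|)$. Normalization and the Hessian bounds then bound $V(0)$, and so

$$f(x)\le Ke^{-k|x|^2},\qquad |\Delta f(x)|\le K(1+|x|^2)f(x). \tag{3}$$

Let $\theta$ be a Schwartz function whose Fourier transform $\chi$ is real and even, is supported in the unit ball, and equals one near zero. Let $\kappa$ be the vector field satisfying $\Delta\operatorname{div}\kappa=\delta_0-\theta$ whose symbol is, up to sign, $\mathrm i\omega|\omega|^{-4}(1-\chi(\omega))$. A dyadic decomposition of $1-\chi$ gives

$$\kappa(x)=\sum_{l\ge0}2^{-3l}2^{ld}\kappa_0(2^lx)$$

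with $\kappa_0$ Schwartz. Thus $|\kappa|$ is integrable with all moments finite. Put $\theta_T=T^d\theta(T\,\cdot)$ and $\kappa_T=T^d\kappa(T\,\cdot)$. Then

$$f-\theta_T*f=\operatorname{div}E_f,\qquad E_f=T^{-3}\kappa_T*\Delta f .$$

Let $w$ be the probability density proportional to $(1+|x|)^{-d-3}$. We claim that

$$|\kappa_T|*f\le K(f+T^{-6}w). \tag{4}$$

If $|y|\le T^{-1/2}$ and $|x|\le T^{1/2}$, the gradient bound gives $f(x-y)\le Kf(x)$. If $|y|\le T^{-1/2}$ and $|x|>T^{1/2}$, then (3) gives $f(x-y)\le KT^{-6}w(x)$. For $|y|>T^{-1/2}$, use $f(x-y)\le Kw(x)(1+|y|)^{d+3}$ and the moments of $|\kappa|$. This proves (4).

By Cauchy–Schwarz,

$$|\kappa_T*\Delta f|^2\le(|\kappa_T|*f)\,\big(|\kappa_T|*(|\Delta f|^2/f)\big).$$

The last factor has bounded integral by (3). Therefore

$$\int\frac{|E_f|^2}{f+T^{-6}w}\le KT^{-6}, \tag{5}$$

and likewise for $g$.

The function $v=\theta_T*(f-g)$ has integral zero. Fourier inversion gives $|v|\le K\delta$, and (3) gives $|v|\le Kw^2$. Hence $|v|\le K\delta^{1/2}w$. With $Z=1+T^{-6}+\int v_+$, define the probability densities

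$$\mu=\frac{f+v_-+T^{-6}w}{Z},\qquad \nu=\frac{g+v_++T^{-6}w}{Z}.$$

Leave the common mass in place and couple the rest independently. This gives

$$W_2(f,\mu)^2+W_2(g,\nu)^2\le K(T^{-6}+\delta^{1/2}).$$

Finally, $\mu-\nu=\operatorname{div}E$ with $E=(E_f-E_g)/Z$. The distance between the endpoints of a solution of the continuity equation is at most the time integral of the $L^2$ norm of its velocity [2, Theorem 8.3.1]. As in [15], apply this to $(1-t)\mu+t\nu$. By (5),

$$W_2(\mu,\nu)\le\left(\int\frac{|E|^2}{\mu+\nu}\right)^{1/2}\int_0^1\frac{dt}{\sqrt{\min(t,1-t)}}\le KT^{-3}.\qquad\square$$

Write $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth probability density $\eta$ supported in $[-1,1]^{d-1}$. When $d=1$, omit $x'$ and $\eta$.

**Lemma 2.3 (Alternatives with many exact moments).** *For integers $T\ge1$ and even $N$ with $4\le N\le T^2$, there is a density*

$$f_{N,T}(x)=\phi(x)+h(t)\eta(x')$$

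*in $\mathcal F_0$ with $f_{N,T}\ge\phi/2$ and $W_2(f_{N,T},\phi)\ge kT^{-3}$. The function $h$ is supported in $|t|\le2+N/(2T)$ and is orthogonal to all polynomials of degree less than $N$. Moreover,*

$$\|h\|_1\le K,\qquad \|h*\gamma_{\sigma^2}\|_1\le K\left(\frac{\sqrt N}{2T\sigma}\right)^N\quad(\sigma>0). \tag{6}$$

*Proof.* Let $\psi\ge0$ be a nonzero even smooth function supported in $(-1/4,1/4)$. Let $G+N/2$ be binomial with parameters $N$ and $1/2$. Put

$$w_l=\Pr(|l-G|\le T),\qquad h(t)=\epsilon T^{-2}\sum_{l\in\mathbb Z}(-1)^lw_l\,\psi(Tt-l).$$

The support claim is immediate. We have

$$\sum_l(-1)^lw_lz^l=\pm z^{-N/2}\left(\frac{1-z}{2}\right)^N\sum_{|l|\le T}(-z)^l.$$

So $h$ is $2^{-N}$ times an $N$th finite difference, with step $1/T$, of a compactly supported function with bounded $L^1$ norm. This gives the orthogonality and the first bound in (6). The second bound follows because the $N$th derivative of the $N(0,\sigma^2)$ density has $L^1$ norm at most $\sigma^{-N}\sqrt{N!}$.

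Hoeffding's inequality and $N\le T^2$ give $w_l\le\exp[-2(|l|/T-1)_+^2]$. The bumps have disjoint supports, so

$$|h|+|h'|+|h''|\le K\epsilon\exp[-2(|t|-2)_+^2].$$

Thus $h\eta/\phi$ has $C^2$ norm at most $K\epsilon$. A small fixed $\epsilon$ gives the curvature bounds and $f_{N,T}\ge\phi/2$. Orthogonality preserves mass, mean and covariance.

Finally, test against the 1-Lipschitz function $\cos(\pi Tt)/(\pi T)$. Since $\sum_lw_l=2T+1$,

$$W_2(f_{N,T},\phi)\ge\frac{\epsilon(2T+1)}{\pi T^4}\int\psi(y)\cos(\pi y)\,dy\ge kT^{-3}.\qquad\square$$

## 3 Estimation by frequency multiplication

It is enough to estimate the characteristic function that an average of $m$ linked readings would have.

**Lemma 3.1 (From spectral accuracy to transport risk).** *Let $m\ge1$, $T\ge1$ and $T^{d+12}\le Kn^{1/4}$. Suppose that a statistic $\widehat\Psi(\omega)$, continuous in $\omega$, satisfies*

$$\sup_{|\omega|\le T}\mathbb E\left|e^{\omega^{\mathsf T}\Sigma\omega/(2m)}\widehat\Psi(\omega)-\Phi_f(\omega)\right|\le n^{-1/4} \tag{7}$$

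*for all permitted $(f,\Sigma)$. Then $\mathcal R_r\le K(u+T^{-3})^r$ for $r=1,2$.*

*Proof.* There is an estimator $\widehat\Sigma$ with $\mathbb E\|\widehat\Sigma-\Sigma\|_{\mathrm F}^2\le K(u^2+1/n)$. If $u=\zeta$, subtract $I$ from the empirical second moment of the first round. If $u<\zeta$ and $J=1$, take zero. Otherwise use the observable sums $b^{-1/2}\sum_iY_{gij}$. Taking $J-1$ orthonormal contrasts over $j$ removes the latent sum in each group. This leaves $B(J-1)$ independent $\gamma_\Sigma$ vectors, and we take their empirical second moment.

Define

$$M(g,\Lambda)=\|\Lambda-\widehat\Sigma\|_{\mathrm F}+\left(\int_{|\omega|\le T}\left|e^{\omega^{\mathsf T}\Lambda\omega/(2m)}\widehat\Psi(\omega)-\Phi_g(\omega)\right|d\omega\right)^{1/4}.$$

Following [17], split $\Sigma-\Lambda=G_+-G_-$ into spectral parts. Multiply the residual in $M(f,\Sigma)$ by $e^{-\omega^{\mathsf T}G_+\omega/(2m)}$, and the residual in $M(g,\Lambda)$ by $e^{-\omega^{\mathsf T}G_-\omega/(2m)}$. Both multipliers are at most one. The two terms containing $\widehat\Psi$ become equal, because $\Sigma-G_+=\Lambda-G_-$.

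Lemma 2.2 therefore applies to $f*\gamma_{G_+/m}$ and $g*\gamma_{G_-/m}$, with $\delta^{1/4}\le M(f,\Sigma)+M(g,\Lambda)$. Lemma 2.1 supplies their curvature bounds and the cost of removing the two smoothings. We obtain

$$W_2(f,g)\le K[T^{-3}+M(f,\Sigma)+M(g,\Lambda)].$$

The contrast $M$ is continuous for the $W_2$ and Frobenius metrics. From a countable dense list in $\mathcal F_\zeta\times\mathcal K_S$, choose the first pair whose contrast is within $T^{-3}$ of the infimum. Its first component $\widehat f$ is measurable, and $W_2(\widehat f,f)\le K[T^{-3}+M(f,\Sigma)]$. By (7) and Jensen's inequality,

$$\mathbb EM(f,\Sigma)^2\le K[u^2+n^{-1}+(T^dn^{-1/4})^{1/2}]\le K(u^2+T^{-6}).\qquad\square$$

*Proof of Theorem 1.1: upper bound.* Put $\alpha=\log n/\log b$, and choose

$$m_2=\min\{J,\max(1,\lfloor\alpha/16\rfloor)\},\qquad J_1=\lfloor J/m_2\rfloor,\qquad m_1=\max\left\{1,\left\lfloor\frac{\log J_1}{3\log b}\right\rfloor\right\},$$

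$$m=m_1m_2,\qquad \Xi^2=\frac{\log n}{64Sm_2},\qquad T=m\Xi,\qquad \Gamma=e^{S\Xi^2/2}=n^{1/(128m_2)}.$$

We have $m_2\ge\min(J,\alpha)/32$, and (1) gives $4m_2\le b$. Hence $J_1\ge J/b$ and $m_1\ge\log(bJ)/(8\log b)$. Since $T\asymp m_1\sqrt{m_2\log n}$,

$$T\ge k\min\left\{\sqrt{J\log n},\ \frac{\log n\,\log(bJ)}{(\log b)^{3/2}}\right\}. \tag{8}$$

Also $1\le T\le K[\log(nJ)]^2\le Kn^{2/A}$. Taking $A\ge8(d+12)$, it remains to construct a statistic satisfying (7).

Fix $|\xi|\le\Xi$, and put

$$z_{gi}=e^{\mathrm i\xi\cdot X_{gi}},\qquad v_{gij}=e^{\xi^{\mathsf T}\Sigma\xi/2}e^{\mathrm i\xi\cdot Y_{gij}}.$$

Given the latent points, the $v_{gij}$ are independent, with means $z_{gi}$ and moduli at most $\Gamma$. We will estimate $\Phi_f(m\xi)$ by a polynomial in the $v_{gij}$ that is homogeneous of degree $m$ and symmetric within each snapshot. Let $\widehat\Psi(m\xi)$ be the same polynomial evaluated at the observable numbers $e^{\mathrm i\xi\cdot Y_{gij}}$. By homogeneity, the two differ by exactly the exponential factor in (7).

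*Multiplication within a group.* Let $e_l^{(j)}$ be the $l$th elementary symmetric polynomial of $(v_{gij})_{i\le b}$, equal to zero for $l>b$. By multilinearity, its conditional mean is the same polynomial of $(z_{gi})_{i\le b}$. Define recursively

$$N_j=\sum_{l=1}^{j-1}(-1)^{l-1}e_l^{(j)}N_{j-l}+(-1)^{j-1}j\,e_j^{(j)}.$$

The statistic $N_j$ uses the first $j$ rounds and is homogeneous of degree $j$. Conditional independence and Newton's identities give $\mathbb E[N_j\mid X]=\sum_iz_{gi}^j$. Since $|e_l^{(j)}|\le(b\Gamma)^l/l!$, induction gives $|N_j|\le(3b\Gamma)^j$.

Given $J_1$ rounds, average $N_{m_1}$ over $\lfloor J_1/m_1\rfloor$ disjoint batches. The result $\widehat W_g$ is conditionally unbiased for $W_g=\sum_iz_{gi}^{m_1}$. If $m_1=1$, its conditional variance is at most $b\Gamma^2$. If $m_1\ge2$, then $J\ge b^6\ge\alpha$, so $m_2\ge\alpha/32$ and $\Gamma\le b^{1/4}$. In that case the conditional variance is at most

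$$2m_1(3b\Gamma)^{2m_1}/J_1\le b^{3m_1}/J_1\le1.$$

In both cases,

$$\mathrm{Var}(\widehat W_g\mid X)\le b\Gamma^2,\qquad \mathbb E[|\widehat W_g|^2\mid X]\le(2b\Gamma)^2. \tag{9}$$

The $J$ rounds supply $m_2$ conditionally independent copies $\widehat W_{g,1},\dots,\widehat W_{g,m_2}$.

*Multiplication across groups.* Put $\mu_l=\mathbb EW_g^l$. We have $\mathbb Ee^{tW_g}=(\mathbb E\exp(tz_{g1}^{m_1}))^b$. Taking the $b$th root near $t=0$ and comparing coefficients gives

$$\Phi_f(m\xi)=m_2!\sum_{q=1}^{m_2}\binom{1/b}{q}\sum_{\substack{l_1+\dots+l_q=m_2\\ l_1,\dots,l_q\ge1}}\ \prod_{g=1}^q\frac{\mu_{l_g}}{l_g!}. \tag{10}$$

The absolute values of the coefficients sum to at most $(2m_2)^{m_2}$.

Take $m_2$ distinct groups, and replace $\mu_{l_g}$ in (10) by $\widehat W_{g,1}\cdots\widehat W_{g,l_g}$. This gives an unbiased estimate, homogeneous of degree $m$. By (9), its $L^2$ norm is at most $(4m_2b\Gamma)^{m_2}\le(b^2\Gamma)^{m_2}$. Average it over $\lfloor B/m_2\rfloor$ disjoint sets of groups.

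If $m_2\ge2$, then $b^{m_2}\le n^{1/16}$ and $\lfloor B/m_2\rfloor\ge n/b^2\ge n^{15/16}$. The root mean squared error is at most $n^{1/8+1/128-15/32}\le n^{-1/4}$. If $m_2=1$, the average is $n^{-1}\sum_g\widehat W_{g,1}$, whose variance is at most $(1+\Gamma^2)/n\le n^{-1/2}$. This proves (7). Lemma 3.1 and (8) give the upper bound in (2). $\square$

## 4 Hiding one individual in a group

In this section the noise covariance is $sI$, with $s>0$ fixed. Put $R=\epsilon_0\sqrt{\log b}$, where $\epsilon_0\in(0,1)$ is a small constant depending on $d$ and $s$.

**Proposition 4.1 (Polynomial dependence on one position).** *Assume (1), with $A$ and $n$ sufficiently large. Place one member of a group at $x=(t,x')$. Draw the other $b-1$ members independently from densities that do not depend on $x$ and are each at least $\phi/2$. Let $Q_x$ be the joint law of the group's $J$ snapshots.*

*For every $x'\in[-1,1]^{d-1}$, there is a polynomial $\Pi(t)$, whose coefficients are signed measures, such that*

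$$\deg\Pi\le K\frac{\log n\,\log(bJ)}{\log b},\qquad \sup_{|t|\le R}\|Q_{(t,x')}-\Pi(t)\|_{\mathrm{TV}}\le Kn^{-2}.$$

The proof has two parts. Up to an error $1/J$, a snapshot sees the individual and a small set of companions only through their power sums of degree $O(\log 2J)$. The companions can then absorb a change in those power sums by moving slightly. We begin with the second part.

For a finite configuration $U=(U_i)$ in $\mathbb R^d$ and an integer $D$, write

$$p(U)=\Big(\sum_iU_i^\beta\Big)_{1\le|\beta|\le D}.$$

The same notation applies to a single point.

**Lemma 4.2 (Absorbing a displacement).** *There is $K_d$ with the following property. For $D\ge2d$ and $R\ge1$, there are $D^d$ smooth probability densities $\pi_i\le D^{K_d}$ supported in $[-R,R]^d$. Write $\pi$ for their product. For every $(t,x')\in[-R,R]^d$, there is a vector field $v$, smooth near the support of $\pi$, with*

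$$v\cdot\nabla p=p(t,x')-p(0,x'),\qquad \|v\|_\infty\le RD^{K_d},\qquad \left\|\frac{\operatorname{div}(\pi v)}{\pi}\right\|_{L^2(\pi)}\le D^{K_d}.$$

*Proof.* By dilation we may take $R=1$. Let $T_\beta$, $\beta\in\{0,\dots,D-1\}^d$, be the tensor Chebyshev polynomials. For a configuration of $D^d$ points, form the square matrix $\mathsf M(U)=(T_\beta(U_i))_{\beta,i}$. At the tensor grid of zeros of the degree-$D$ Chebyshev polynomial, its rows are orthogonal, with squared lengths at least $(D/2)^d\ge1$.

Surround each grid point by a cube of half-side $\delta=D^{-d-3}$. These cubes lie in $[-1,1]^d$, since $1-\cos(\pi/(2D))\ge1/(2D^2)$. On $[-1,1]^d$, each first partial derivative of $T_\beta$ is bounded by $D^2$. Moving the points within their cubes therefore changes $\mathsf M$ by at most $D^d\,dD^2\delta\le1/2$ in operator norm. Hence $\|\mathsf M(U)^{-1}\|\le2$ there.

Fix a probability density that is the square of a smooth function supported in $(-1,1)^d$. Let $\pi_i$ be its rescaling to the $i$th cube. Let $v$ move only first coordinates, with speeds

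$$\lambda(U)=\mathsf M(U)^{-1}\Big(\int_0^tT_\beta(y,x')\,dy\Big)_\beta .$$

If $P$ has total degree at most $D$, then $\partial_1P$ lies in the span of the $T_\beta$. Thus

$$\sum_i\lambda_i\,\partial_1P(U_i)=P(t,x')-P(0,x'),$$

which is the required identity.

We have $|\lambda|\le2D^{d/2}$. Differentiating the inverse matrix bounds each first partial derivative of $\lambda$ by $4D^{d+2}$. The score of $\pi_i$ has $L^2$ norm at most $K/\delta$, and $\pi_i\le K\delta^{-d}$. These give all the stated bounds. $\square$

*Proof of Proposition 4.1.* Choose

$$D=\lceil\log_2(2J)\rceil+2d,\qquad L=\left\lceil\frac{40\log n}{\log b}\right\rceil,\qquad \nu=\lfloor b^{1/8}\rfloor,$$

$$b_0=1+L\nu D^d,\qquad b_1=\lceil b^{3/4}\rceil .$$

Both $D$ and $L$ are $O(\log(nJ))$. By enlarging $A$ and $n_0$, we may assume that $b$ is as large as needed and that

$$L\le b^{1/100},\qquad D^{K_d+d}\le b^{1/100},\qquad b_0\le b^{1/4}.$$

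*Step 1: reduction to companions and background draws.* Let $g_x$ be the $N(x,sI)$ density, and let $q$ be the $N(0,\frac{2s}3I)$ density. There is a constant $\theta\in(0,1)$ with $g_x\ge\theta q$ for all $|x|\le1$. Divide the other members into two sets, each of size at least $b/3$.

For small $\epsilon_0$ we have $b^{-1/8}\sum_i\pi_i\le\phi/2$. So we can generate a member of the first set by giving it type $i$ with probability $b^{-1/8}$, and then drawing its position from $\pi_i$. With the remaining probability we draw it from the residual law.

A member of the second set lies in the unit ball with probability at least $k$. If it does, each of its readings can be generated as a fresh draw from $q$ with probability $\theta$, and from a residual law otherwise.

Consider the event that every type occurs at least $L\nu$ times and every round contains at least $b_1$ draws from $q$. By Chernoff's inequality, it fails with probability at most $(D^d+J)e^{-\sqrt b}\le n^{-2}$.

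On this event, retain the individual at $x$, the first $L\nu$ members of each type, and the first $b_1$ draws from $q$ in each round. Condition on the types, the positions in the second set, the indicators of the draws from $q$, and all readings not retained. The law of this information does not depend on $x$.

Given this information, the retained readings have the following law $Q_x^\circ$. Draw companion positions $U\sim\pi^{\otimes L\nu}$ once. In every round, add fresh noise to the $b_0$ points $(x,U)$, append $b_1$ fresh draws from $q$, and shuffle uniformly. Restoring the other readings defines a sub-Markov kernel $\mathsf K$, independent of $x$, with

$$\|Q_x-\mathsf KQ_x^\circ\|_{\mathrm{TV}}\le n^{-2}. \tag{11}$$

Since $\mathsf K$ is a linear contraction, it suffices to approximate $Q_x^\circ$.

*Step 2: one snapshot nearly depends only on power sums.* For positions $z=(z_1,\dots,z_{b_0})$, the density of one reduced snapshot relative to $q^{\otimes(b_0+b_1)}$ is

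$$\mathcal L_z(y)=\mathbb E_\iota\prod_{i=1}^{b_0}\frac{g_{z_i}(y_{\iota(i)})}{q(y_{\iota(i)})}.$$

Here $\iota$ is a uniform injection from $\{1,\dots,b_0\}$ into $\{1,\dots,b_0+b_1\}$. From now on, $L^1$ and $L^2$ norms of likelihoods refer to powers of $q$.

Extend $g_w$ analytically to $w\in\mathbb C^d$. Gaussian integration gives

$$\int g_w=1,\qquad \int|g_w|^2/q\le Ke^{K|w|^2}.$$

For small $\epsilon_0$, the second integral is at most $b^{1/4}$ whenever all coordinates of $w$ have modulus at most $8R$.

Expand $\|\mathcal L_z\|_2^2$ using two independent injections. A slot in exactly one image contributes one, and a slot in both contributes at most $b^{1/4}$ in modulus. Any $l$ specified slots all lie in the second image with probability at most $(b_0/b_1)^l$. Hence, for $\|z\|_\infty\le8R$,

$$\|\mathcal L_z\|_2^2\le\sum_{l=0}^{b_0}\binom{b_0}{l}\left(\frac{b^{1/4}b_0}{b_1}\right)^l\le\exp\left(\frac{b^{1/4}b_0^2}{b_1}\right)\le4 .$$

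The map $z\mapsto\mathcal L_z$ is entire with values in $L^2$. Write $\mathcal L_z=P_z+E_z$, where $P_z$ is its Taylor polynomial of total degree $D$. Cauchy's estimate for the homogeneous terms gives

$$\|E_z\|_1\le\|E_z\|_2\le\sum_{l>D}2\cdot2^{-l}\le1/J\qquad(\|z\|_\infty\le4R). \tag{12}$$

The polynomial $P_z$ is symmetric in the $b_0$ points. It is therefore a combination of sums $\sum z_{i_1}^{\beta_1}\cdots z_{i_l}^{\beta_l}$ over distinct indices, of total degree at most $D$. Inclusion–exclusion expresses each such sum through power sums of degree at most $D$. Thus $P_z=\mathcal P(p(z))$ for a polynomial $\mathcal P$ with coefficients in $L^1$.

For real $z$ with $\|z\|_\infty\le4R$, we have $\|\mathcal L_z\|_1=1$ and hence $\|P_z\|_1\le1+1/J$. The corresponding values $p(z)$ form a compact subset of the open set $\{\|\mathcal P\|_1<1+2/J\}$. Multiply $\mathcal P$ by a smooth cutoff with values in $[0,1]$ that equals one on the compact set and is supported in the open set. The resulting smooth map $\widetilde{\mathcal P}$ satisfies $\|\widetilde{\mathcal P}\|_1\le1+2/J$ everywhere.

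*Step 3: smoothing in the power sums.* Fix $x'$ and define

$$F(w,\tau,U)=\big(\widetilde{\mathcal P}(w)+E_{((\tau,x'),U)}\big)^{\otimes J},\qquad H(w,\tau)=\mathbb E_U\,F(w+p(U),\tau,U).$$

Then $Q^\circ_{(t,x')}$ has density $H(p(t,x'),t)$. The map $F$ is smooth in real $w$ and holomorphic in $(\tau,U)$. By (12), whenever $|\tau|\le4R$ and $\|U\|_\infty\le4R$,

$$\|F(w,\tau,U)\|_1\le(1+3/J)^J\le e^3. \tag{13}$$

For real $|t|\le R$, put $a_t=p(t,x')-p(0,x')$. We claim that

$$\|(a_t\cdot\nabla_w)^lH(w,\tau)\|_1\le e^3b^{-l/20}\qquad(0\le l\le L) \tag{14}$$

for all real $w$ and all complex $|\tau|\le2R$.

Divide the $L\nu$ independent copies of $\pi$ into $L$ packets of $\nu$ copies. With $v$ from Lemma 4.2, let $V_i$ equal $v/\nu$ on each copy in packet $i$, and zero elsewhere. Then $V_i\cdot\nabla p=a_t$. Let $\sigma_i$ be the average of $\operatorname{div}(\pi v)/\pi$ over that packet. Its $\nu$ terms are independent and centered, so

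$$\mathbb E|\sigma_i|+\|V_i\|_\infty/R\le2D^{K_d}\nu^{-1/2}\le b^{-1/20}. \tag{15}$$

Integration by parts in packet $i$ replaces one derivative $a_t\cdot\nabla_w$ by $-(\sigma_i+V_i\cdot\nabla_U)$. Here $\nabla_U$ acts on the last argument of $F$. The coefficients $\sigma_i$ and $V_i$ depend only on packet $i$, so no other packet's derivative acts on them. Using $l$ different packets gives

$$(a_t\cdot\nabla_w)^lH(w,\tau)=(-1)^l\,\mathbb E_U\left[\Big(\prod_{i=1}^l(\sigma_i+V_i\cdot\nabla_U)F\Big)(w+p(U),\tau,U)\right].$$

For a set $\mathcal I$ of packets, consider the holomorphic function

$$(\lambda_i)_{i\in\mathcal I}\longmapsto F\Big(w,\tau,U+\sum_{i\in\mathcal I}\lambda_iV_i(U)\Big),\qquad |\lambda_i|\le R/\|V_i\|_\infty .$$

The packets are disjoint, so every coordinate of the last argument has modulus at most $2R$. Cauchy's estimate and (13) give, for every real $w$,

$$\Big\|\prod_{i\in\mathcal I}(V_i\cdot\nabla_U)F\Big\|_1\le e^3\prod_{i\in\mathcal I}\frac{\|V_i\|_\infty}{R}.$$

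Expand the product of operators, use the independence of the $\sigma_i$, and apply (15). This proves (14).

*Step 4: two Taylor expansions.* Put

$$G_t(\tau)=\sum_{l<L}\frac1{l!}(a_t\cdot\nabla_w)^lH(p(0,x'),\tau).$$

This is a polynomial in $t$ of degree at most $LD$, with coefficients holomorphic in $\tau$. For real $|t|\le R$ and complex $|\tau|\le2R$, (14) gives

$$\|G_t(\tau)\|_1\le e^4,\qquad \|H(p(t,x'),\tau)-G_t(\tau)\|_1\le e^3b^{-L/20}\le e^3n^{-2}.$$

Truncate the power series of $G_t$ in $\tau$ at degree $\lceil2\log_2n\rceil$. By Cauchy's estimate, the error on $|\tau|\le R$ is at most $e^4n^{-2}$.

Now set $\tau=t$. The resulting polynomial is within $Kn^{-2}$ of the density of $Q^\circ_{(t,x')}$, and its degree is at most

$$LD+\lceil2\log_2n\rceil\le K\frac{\log n\,\log(bJ)}{\log b}.$$

Applying $\mathsf K$ and (11) completes the proof. $\square$

## 5 Matching lower bounds

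We use Le Cam's two-point inequality in the following form. If two observation laws differ by at most one in $\|\cdot\|_{\mathrm{TV}}$, and their latent laws are at $W_2$ distance $\Delta$, then the minimax risk of order $r$ is at least $k\Delta^r$. It suffices to obtain each term of (2) separately.

*Proof of Theorem 1.1: the linkage term.* Fix the noise covariance $sI$, with $s=S$ for the unknown-covariance statement. Choose an even integer $N$ larger than the degree bound in Proposition 4.1, with

$$\log n\le N\le K\frac{\log n\,\log(bJ)}{\log b}.$$

Put $T=\lceil N/R\rceil$. Since $N\ge R^2$, we have $N\le T^2$, so Lemma 2.3 applies. Its function $h$ is supported in $|t|\le2+R/2\le R$.

Change the latent density from $\phi$ to $f_{N,T}$ one individual at a time. At every stage, all the other individuals have densities at least $\phi/2$. A single replacement affects one group, and changes the law of its snapshots by

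$$\int\left(\int Q_{(t,x')}\,h(t)\,dt\right)\eta(x')\,dx'.$$

For each $x'$, the function $h$ annihilates the polynomial $\Pi$ of Proposition 4.1. The inner integral therefore has norm at most $Kn^{-2}$.

The groups are independent. Summing over the $n$ replacements shows that the two full observation laws differ by at most $K/n$. Their latent separation is at least

$$kT^{-3}\ge k\,\frac{(\log b)^{9/2}}{[\log n\,\log(bJ)]^3}.\qquad\square$$

*Proof of Theorem 1.1: the averaging term.* Again fix the noise covariance $sI$, and reveal all the links. The individual averages are then sufficient, and have law $f*\gamma_{(s/J)I}$. Use Lemma 2.3 with

$$N=2\lceil\log_2n\rceil,\qquad T=\left\lceil\sqrt{N\max(1,J/s)}\right\rceil .$$

By (6), the two laws of one average differ by at most $K2^{-N}\le Kn^{-2}$. The laws of all $n$ averages differ by at most $K/n$. The latent separation is at least $k(J\log n)^{-3/2}$. This argument does not use (1). $\square$

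Both constructions use two members of $\mathcal F_0$ and the same noise covariance. They therefore also prove the known-noise assertion of the theorem.

*Proof of Theorem 1.1: the calibration term.* We use the Gaussian allocation pair of [17]. Put $s=S/2$. Take latent law $\gamma_{(1+t)I}$ and noise covariance $(s-t)I$, and compare $t=0$ with $t=\epsilon u$. For small fixed $\epsilon$, both parameters are permitted, and their latent separation is at least $k\epsilon u$. If $J=1$, the observation laws are equal. Assume now that $J\ge2$.

Reveal the standardized points $G_{gi}=X_{gi}/\sqrt{1+t}$, whose law does not depend on $t$, but do not reveal the links. Divide each snapshot by $\sqrt{1+s}$ and order it uniformly at random. Given $G$, the snapshots are independent. Relative to standard Gaussian measure, a snapshot of group $g$ has density

$$\mathcal M_\rho(G_g,y)=\frac1{b!}\sum_{\sigma}\prod_{i=1}^bM_\rho(G_{gi},y_{\sigma(i)}),\qquad \rho^2=\frac{1+t}{1+s}.$$

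Here $M_\rho$ is the Mehler kernel and $\sigma$ ranges over permutations. The relevant values of $\rho$ lie in a fixed compact subset of $(0,\rho_1)$ for some $\rho_1<1$.

Let $\mathbb E_0$ denote expectation when $G_g$ and $y$ are independent standard Gaussian arrays. Mehler's formula gives $\mathcal M_\rho=\sum_{l\ge0}\rho^lH_l$, where $H_l$ is the kernel of the projection onto the permutation-invariant Hermite polynomials of degree $l$. Thus $\mathbb E_0H_l^2$ counts the multisets of at most $b$ nonzero multi-indices with total degree $l$. This recovers the second-moment bound of [3, 11]:

$$\sum_lz^l\,\mathbb E_0H_l^2\le\prod_{\beta\in\mathbb N_0^d\setminus\{0\}}(1-z^{|\beta|})^{-1}<\infty\qquad(0<z<1).$$

Consequently, uniformly in $b$,

$$\mathbb E_0\sup_{|\rho|\le\rho_1}|\partial_\rho^2\mathcal M_\rho|\le\sum_{l\ge2}l^2\rho_1^{l-2}(\mathbb E_0H_l^2)^{1/2}\le K. \tag{16}$$

Suppose that a function $w$ is positive on $[\rho-\delta,\rho+\delta]$, with $|w''|\le w_2$. Taylor's formula gives $|w'(\rho)|\le w(\rho)/h+hw_2/2$ for $0<h\le\delta$. Choosing $h=\delta\sqrt{w/(w+w_2)}$ gives the local Glaeser inequality $(w')^2/w\le K_\delta(w+w_2)$.

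Apply this to $\rho\mapsto\mathcal M_\rho$. Since $\mathbb E_0\mathcal M_\rho=1$, (16) yields $\mathbb E_0[(\partial_\rho\mathcal M_\rho)^2/\mathcal M_\rho]\le K$. Integrating in $\rho$ gives

$$\mathbb E_0\big(\sqrt{\mathcal M_\rho}-\sqrt{\mathcal M_{\rho'}}\big)^2\le K(\rho-\rho')^2 .$$

Squared Hellinger distance is subadditive over the $BJ$ conditionally independent snapshots. After averaging over $G$, it is at most $KBJ\epsilon^2u^2$ for our two experiments. Since $BJ\le2B(J-1)$, this is at most $K\epsilon^2$. A small fixed $\epsilon$ gives the lower bound $ku^r$ and completes the proof of Theorem 1.1. $\square$

## 6 Comparison with linked measurements

*Proof of Corollary 1.2.* Take $a=1/(2A)$. Then (1) holds for $b=n$ large and $J\le\exp(n^a)$. We have $1+B(J-1)=J$. Also $\log(nJ)\le2\sqrt J\log n$, so the third term of (2) dominates the second up to a constant. $\square$

*Proof of Corollary 1.3.* For $b=1$, the lower bound is the averaging term of Section 5. For the upper bound, let $\widehat\Psi$ be the empirical characteristic function of the individual averages. It satisfies (7) with $m=J$ and $T^2=J\log n/(2S)$. If $J\le n^a$ with $a$ small, then $T^{d+12}\le Kn^{1/4}$. Since $J\ge2$ gives $u\le n^{-1/2}\le KT^{-3}$, Lemma 3.1 proves the stated order.

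For the first comparison, put $\alpha=\log n/\log b$ and $\beta=\log(bJ)/\log b$. By (2), the linked order is attained exactly when $J=O(\alpha\beta^2)$. This holds if $J=O(\alpha)$, because $\beta\ge1$. Conversely, (1) gives $\alpha\beta^2\le b$. So $J=O(\alpha\beta^2)$ forces $\beta=O(1)$, and hence $J=O(\alpha)$.

For the second comparison, either of the two conditions implies $\log J/\log n\to\infty$. The term $\min\{\zeta,J^{-1/2}\}$ in Corollary 1.2 is then negligible. The remaining term has order $(\log n)^{3/2}/(\log J)^3$. This is comparable to $(J_0\log n)^{-3/2}$ exactly when $\log J\asymp\sqrt{J_0}\log n$. $\square$
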